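\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\bx}{\mathbf x}
\newcommand{\Fej}{\mathcal K}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stable deterministic recovery of vectors with small support needs
polynomially many extra Fourier samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bx\in\C^N$ be supported on an unknown interval of length $m$, and let each
entry of its discrete Fourier transform be perturbed by at most $\delta$. We study
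deterministic algorithms that know $m$ and $\delta$, read $m+k$ adaptively chosen
entries, and recover every such $\bx$ with Euclidean error at most $\kappa\delta$.
Let $m$ be large, $\log^2m\le k\le m$ and $S=\log m/\log k$. For $N\ge2m$ we prove
that $\kappa\ge c\log(2S)$. For $N\ge m^3$ and $k\ge(\log N)^{100}$ we construct an
algorithm with $\kappa\le CS\log(2S)$. Hence, if $N\ge m^3$ and $\log N=m^{o(1)}$,
then $\kappa$ can be kept bounded exactly when $k$ is at least a fixed positive
power of $m$. Algorithms that read the Fourier transform of a fixed periodization
of length at least $m$ need $k\ge m^{1/2-o(1)}$ for this. We count samples only,
not arithmetical operations.
\end{abstract}

\noindent\textbf{Key words.} sparse FFT, small support, adaptive sampling, noise
amplification, lower bounds\\
\textbf{AMS Subject classifications.} 65T50, 42A15, 94A20

\section{Introduction}

Suppose that $\bx\in\C^N$ is supported on a known interval whose length $m$ divides
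$N$. Then $m$ equispaced Fourier values determine $\bx$, and errors of size $\delta$
in these values cause a Euclidean error of at most $\delta$. If the interval is
unknown, only $\log_2N$ bits of information are missing. One may therefore expect
that $m+\mathcal O(\log N)$ well-chosen values still allow a stable reconstruction.
We show that this is false for deterministic algorithms, even if every sample may
depend on all earlier ones. The number of extra samples has to be a power of $m$,
and in a wide range of lengths $N$ every positive power is enough.
\medskip

\textbf{Related work.}
Plonka and Wannenwetsch \cite{PW} recover a vector of length $N=2^J$ with support
length $m$ from fewer than $4m$ exact Fourier values. They compute a periodization
of length at least $2m$ and locate the support with one further, adaptively chosen
value. For entrywise bounded noise they propose a variant that reads at least $4m$
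values, and they examine its stability numerically. Further deterministic algorithms
for short or structured supports are given in \cite{B,BZI}.

Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ} consider randomized algorithms
with an $\ell^2/\ell^2$ guarantee for block sparse vectors. For one block and
constant signal-to-noise ratio they use $\mathcal O(m+\log N)$ adaptive samples, up
to factors $\log\log N$, and they show that nonadaptive algorithms need
$\Omega(m\log(N/m))$. The doubled Landau rate in spectrum-blind sampling \cite{ME}
also concerns fixed samples. Neither lower bound applies to adaptive algorithms.
For the present problem we know of no earlier adaptive lower bound that excludes
$m+\mathcal O(\log N)$ samples.

Sampling constants in the maximum norm are known to grow logarithmically near the
critical density, see \cite{OU}. That loss is present even when the support is
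known. The loss in the Euclidean error that we study is caused by the unknown
position alone.
\medskip

\textbf{Notations.}
Let $\omega_N=\e^{-2\pi\ii/N}$ and $\widehat x_l=\sum_jx_j\omega_N^{jl}$. An integer
$\mu$ is a \emph{position} of $\bx$ if $\bx$ vanishes outside
$\{\mu,\dots,\mu+m-1\}\bmod N$. The vectors with a position are those of support
length at most $m$. We write $\Pi_m$ for the polynomials of degree less than $m$,
and we identify $\bx$ with
\[
X(z)=\sum_{j=\mu}^{\mu+m-1}x_{j\bmod N}\,z^j\in z^\mu\Pi_m .
\]
The Fourier values of $\bx$ are the values of $X$ at the $N$-th roots of unity,
which we call \emph{nodes}.

An \emph{algorithm} is deterministic and knows $N$, $m$ and $\delta>0$. It reads
entries of a vector $\widehat{\mathbf y}$ one at a time, each index depending on
the values read before, and it returns some $\bx'\in\C^N$. It has
\emph{amplification} $\kappa$ if
\[
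\|\bx'-\bx\|_2\le\kappa\delta
\]
whenever $\bx$ has support length at most $m$ and
$\|\widehat{\mathbf y}-\widehat\bx\|_\infty\le\delta$. This is the noise model of
\cite[Section 4]{PW}, taken in the worst case. There is no restriction on
$\|\bx\|_2/\delta$. Let $\kappa_N(m,k)$ be the infimum of the amplifications of
algorithms that read at most $m+k$ entries. By scaling we assume $\delta=1$ from
now on. Logarithms are natural unless a base is shown, and $c,C$ denote positive
absolute constants that may change from line to line.
\medskip

\textbf{Our contribution.}
Let $m$ be sufficiently large, $\log^2m\le k\le m$ and $S=\log m/\log k$. We prove
\begin{equation}\label{main}
c\log(2S)\le\kappa_N(m,k)\le CS\log(2S).
\end{equation}
The lower bound holds for all $N\ge2m$ (Theorem \ref{lower}). The upper bound holds
if $N\ge m^3$ and $k\ge(\log N)^{100}$ (Theorem \ref{upper}). Since $\kappa_N(m,k)$
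is nonincreasing in $k$, this gives an exact criterion. If $m\to\infty$ with
$N\ge m^3$, $\log N=m^{o(1)}$ and $1\le k\le m$, then
\[
\limsup\kappa_N(m,k)<\infty
\qquad\Longleftrightarrow\qquad
\liminf\frac{\log k}{\log m}>0 .
\]
In this range the $4m$ or more samples of \cite{PW} can thus be reduced to
$m+m^\epsilon$ for every $\epsilon>0$, but not to $m+m^{o(1)}$. If $k$ is bounded by
a fixed power of $\log m$, the amplification is at least $c\log\log m$ for large $m$.

We also show that periodization cannot reach this limit. An algorithm with bounded
amplification that always reads the Fourier transform of a fixed periodization of
length at least $m$ needs $k\ge m^{1/2-o(1)}$ (Theorem \ref{period}). Our algorithm
uses a suitably distorted grid instead.

The two sides of \eqref{main} are bounded simultaneously, but they grow at different
rates, and we do not determine the true rate. We make no claim about the running
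time of our algorithm.
\medskip

\textbf{Organization of the paper.}
Section 2 contains two properties of the nodes read by any stable algorithm. The
lower bounds are proved in Section 3, and the algorithm is constructed in Section 4.

\section{Preliminaries}

The unit circle $\T$ carries the normalized Lebesgue measure, and $|I|$ is the
measure of $I\subset\T$. The Fourier coefficients of a function $f$ on $\T$ are
written $f[j]$. For $0<r<1$ the Poisson mean $f_r$ is given by $f_r[j]=r^{|j|}f[j]$,
so that $f_r(z)=f(rz)$ for analytic $f$. If a polynomial $F$ is given with the
degree bound $n$, then $F^*$ is the polynomial that equals $z^n\overline{F(z)}$ on
$\T$. The Fej\'er kernel is $\Fej_n(z)=\sum_{|j|<n}(1-|j|/n)z^j$. We freely use
Bernstein's inequality $\|p'\|_q\le n\|p\|_q$ for $p\in\Pi_{n+1}$ and
$1\le q\le\infty$, the boundedness of the Riesz projection on $L^4$, and the weak
type $(1,1)$ of the Hardy--Littlewood maximal function, see \cite{Z}. Throughout,
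$m$ exceeds a sufficiently large absolute constant.

\begin{lemma}\label{indist}
Let an algorithm have amplification $\kappa$, and let $\Omega$ be the set of nodes
that it reads on the exact data of some $X\in z^\mu\Pi_m$. If $\widetilde\bx$ has
support length at most $m$ and $|X-\widetilde X|\le1$ on $\Omega$, then
$\|\bx-\widetilde\bx\|_2\le2\kappa$. Moreover,
\begin{equation}\label{stab}
\|p\|_2\le\kappa\max_\Omega|p|\qquad\text{for all }p\in\Pi_m .
\end{equation}
In particular, $\kappa\ge1$.
\end{lemma}

\begin{proof}
The data that equal $X$ on $\Omega$ and $\widetilde X$ at all other nodes are
admissible for $\widetilde\bx$, and they lead to the same output as the exact data of
$\bx$. This output is within $\kappa$ of both vectors. If $|p|\le1$ on $\Omega$, it
is likewise within $\kappa$ of both $X+z^\mu p$ and $X-z^\mu p$, which gives
\eqref{stab}.
\end{proof}

The next lemma is a finite version of Landau's density argument \cite{L}.

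\begin{lemma}\label{count}
Let $\Omega\subset\T$ have $m+k$ points and satisfy \eqref{stab} with $\kappa\le m$.
Then for every arc $I$,
\[
m|I|-C\log^2m\le\#(\Omega\cap I)\le m|I|+k+C\log^2m .
\]
\end{lemma}

\begin{proof}
The upper bound is the lower bound for $\T\setminus I$. For the lower bound we may
assume $|I|>2/m$. Let $I_0$ arise from $I$ by removing measure $1/m$ at each end.
The form $\int_{I_0}|p|^2$ on $\Pi_m$ has trace $m|I_0|$, and its eigenvalues are
those of an $m\times m$ prolate matrix. They lie in $[0,1]$. By
\cite[Theorem 1]{KRD}, for $0<\eta<1/2$ at most
\[
2\Big\lceil\frac1{\pi^2}\log(4m)\log\frac4{\eta(1-\eta)}\Big\rceil
\]
of them lie in $(\eta,1-\eta)$. Hence at least $m|I|-C\log^2m$ eigenvalues are at
least $1-m^{-10}$. If $\Omega\cap I$ had fewer points, some $p$ with $\|p\|_2=1$ and
$\int_{\T\setminus I_0}|p|^2\le m^{-10}$ would vanish on $\Omega\cap I$. By
\eqref{stab}, $|p(\zeta)|\ge1/m$ for some $\zeta\notin I$. Since
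$\|p'\|_\infty\le m^{3/2}$, this gives
$\int_{\T\setminus I_0}|p|^2\ge cm^{-9/2}$, a contradiction.
\end{proof}

\section{Lower bounds for the reconstruction of $\bx$ from noisy Fourier data}

The unit vectors at the indices $0$ and $n$ have the same periodization of length
$n$, because $F(z)=1-z^n$ vanishes at the $n$-th roots of unity. To hide $F$ also at
a set $Z$ of further nodes, we multiply it by a real function that is small on $Z$.
The product has too long a spectrum, but the excess can be removed with an error
controlled by the conjugate function of the multiplier.

The following lemma does this for more general $F$. It matters that the first $\ell$
coefficients of the result do not depend on $Z$, since an adaptive algorithm will
choose $Z$ after they have been fixed. Analytic cutoff functions are a standard tool,
see e.g.\ \cite{Bo}. Ours is chosen to have a small imaginary part.

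\begin{lemma}\label{cutoff}
Let $n\ge3$, $K\ge3$, $1\le\ell\le Q$, $2\le D\le n/\log n$ and $r=1-1/D$. Let $F$ be
a polynomial of degree at most $n$, and let $b\ge0$ be continuous on $\T$, with
\begin{equation}\label{flat}
\|F\|_\infty\le n,\qquad|F_r|\le1+b,\qquad|(F^*)_r|\le1+b .
\end{equation}
Divide $\T$ into $\ell$ equal arcs $I$, and let numbers $n_I\ge0$ with
$\sum_In_I\le Q$ be given. Assume that
\[
\epsilon:=K\|b\|_2+\frac{KQ\log^2n}{D}\le1 .
\]
Then there is an $f\in\Pi_\ell$ with $|f[j]-F[j]|\le C\sqrt\epsilon$ for
$0\le j<\ell$ that has the following property. For every $Z\subset\T$ with
$\#(Z\cap I)\le n_I$ for all $I$, there is a polynomial $G$ of degree at most $n$
such that $G[j]=f[j]$ for $0\le j<\ell$, and $|G|\le C/\log K$ on $Z$ and at all
zeros of $F$ on $\T$.
\end{lemma}

\begin{proof}
The assumptions imply $K\le n$, $\ell\log^2n\le D$, $r^{-\ell}\le4$ and $Dr^n\le1$.
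The entire function
\[
\Phi(u)=\frac1{\log K}\int_{1/K}^1\e^{-tu}\,\frac{dt}t
\]
satisfies for $\re u\ge0$
\begin{equation}\label{Phi}
|\Phi(u)|\le\e^{-\re u/K},\qquad
|\im\Phi(u)|\le\frac{2\e^{-\re u/K}}{\log K},\qquad
|1-\Phi(u)|\le|u| .
\end{equation}
The middle estimate follows from the second mean value theorem, since the integral
of $\sin t/t$ over any interval in $(0,\infty)$ has modulus less than $2$.

\emph{The cutoff.} Put $\eta=4K\log n/D$ and
\[
\beta(z)=\eta\sum_In_I\sup_{\zeta\in I}
\Big|\sum_{j=0}^{\ell-1}(rz\bar\zeta)^j\Big| .
\]
The inner sum has modulus at most $\min(\ell,C/|z-\zeta|)$, so
$\|\beta\|_1\le C\eta Q\log(2\ell)\le C\epsilon$. Let $H$ be analytic in the disc,
with $H(0)$ real and with $\re H$ equal to the Poisson integral of $Kb+\beta$. Then
$0\le H(0)\le C\epsilon$. Given $Z$, let
\[
H_Z(z)=H(z)+\eta\sum_{\zeta\in Z}\sum_{j\ge\ell}(rz\bar\zeta)^j,\qquad
\varphi=\Phi(H_Z).
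\]
The first $\ell$ Taylor coefficients of $\varphi$ do not depend on $Z$. By the
choice of $\beta$,
\[
\re H_Z\ge Kb+\eta\sum_{\zeta\in Z}\re\frac1{1-rz\bar\zeta}\qquad\text{on }\T,
\]
and all terms on the right are nonnegative. Thus $\re H_Z\ge0$ in the disc, and
$\re H_Z(r\zeta)\ge\eta/(1-r^2)\ge2K\log n$ for $\zeta\in Z$. Using \eqref{Phi} and
$(1+b)\e^{-b}\le1$, we find $|\varphi_r|\le n^{-2}$ on $Z$ and, almost everywhere on
$\T$,
\begin{equation}\label{prod}
|F_r\varphi|\le1,\qquad
|F_r\im\varphi|\le\frac2{\log K},\qquad
|(F^*)_r\im\varphi|\le\frac2{\log K}.
\end{equation}

\emph{Shortening the spectrum.} Let
\[
W=\re\varphi_r,\qquad E_1=-\ii\,(F_r\im\varphi)_r,\qquad
E_2=-\ii\,((F^*)_r\im\varphi)_r .
\]
Comparing coefficients gives
$(F\,\overline{\varphi_r})[j]=r^{-j}(F_r\overline\varphi)[j]$ for every integer $j$.
Hence
\begin{equation}\label{coef}
2(FW-E_1)[j]=(F\varphi_r)[j]+r^{|j|}(F_r\varphi)[j]
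+(r^{-j}-r^{|j|})(F_r\overline\varphi)[j].
\end{equation}
This vanishes for $j<0$. The same holds for $F^*W-E_2$. As $W$ is real, it follows
that $FW-z^n\overline{E_2}$ has no frequencies above $n$.

Let $G_1$ be the part of $FW-E_1-z^n\overline{E_2}$ with frequencies in $[0,n]$. The
discarded coefficients have the moduli $|E_1[j]|$ and $|E_2[j]|$ with $j>n$. By
\eqref{prod} these add up to at most $4Dr^n/\log K$. Therefore
$\|G_1-FW\|_\infty\le8/\log K$. Since $|FW|\le1/n$ on $Z$, we have
$|G_1|\le C/\log K$ on $Z$ and at the zeros of $F$ on $\T$.

\emph{The first coefficients.} Define $f\in\Pi_\ell$ by
\[
2f[j]=(F\varphi_r)[j]+r^j(F_r\varphi)[j],\qquad0\le j<\ell .
\]
This polynomial does not depend on $Z$. By \eqref{coef}, for $0\le j<\ell$,
\[
G_1[j]-f[j]=\tfrac12(r^{-j}-r^j)(F_r\overline\varphi)[j]-\overline{E_2[n-j]} .
\]
The factor $r^{-j}-r^j$ is increasing and at most $C\ell/D$. Every part of the
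Fourier series of $F_r\overline\varphi$ with consecutive frequencies in $[0,\ell)$
is bounded by $C\log n$. By summation by parts, the polynomial
$\sum_{j<\ell}(G_1[j]-f[j])z^j$ is therefore bounded on $\T$ by
\[
\frac{C\ell\log n}D+\frac{2\ell r^{n-\ell}}{\log K}\le\frac C{\log K}.
\]
Subtracting it from $G_1$ yields $G$.

To compare $f$ with $F$ we take $Z=\emptyset$. Since $|\varphi|\le1$, we have
$\|\varphi-1\|_2^2\le2(1-\varphi(0))\le C\epsilon$. Further, $\|F_r\|_2\le2$ and
$|F[j]|\le4|F_r[j]|$ for $j<\ell$. The Cauchy--Schwarz inequality gives
$f[j]=\frac12(1+r^{2j})F[j]+\mathcal O(\sqrt\epsilon)$. Finally, $|F[j]|\le8$ and
$1-r^{2j}\le2\ell/D\le2\epsilon$.
\end{proof}

A general algorithm need not read anything like an equispaced grid. We show next
that stability alone provides a substitute for $1-z^n$, at a suitable scale.

\begin{lemma}\label{scale}
Let $\log^2m\le k\le m$, let $S=\log m/\log k$ exceed a sufficiently large absolute
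constant, and let $4\le\kappa\le\log S$. Suppose that $\Omega\subset\T$ has $m+k$
points and satisfies \eqref{stab}. Then there are integers $\ell\ge k$ and $D$ with
$\ell k^6\le D\le\sqrt m$, and a polynomial $F$ of degree at most $n=m+\ell-1$, with
the following properties. It vanishes on $\Omega$, it satisfies \eqref{flat} with
$r=1-1/D$ and a continuous $b\ge0$ with $\|b\|_2\le S^{-1/3}$, and $|F[j]|\ge c$ for
some $j<\ell$.
\end{lemma}

\begin{proof}
Note that $k\ge\log^2m\ge S^2$. All terms $o(1)$ below tend to zero as
$S\to\infty$, uniformly in the other parameters.

\emph{A polynomial vanishing on $\Omega$.} For complex numbers $t_j$ with
$|t_j|\le1$ let
\[
h(z)=\frac{z^{2k}}{2k}\sum_{j=0}^{2k-1}t_j\,\Fej_{2k}(z\omega_{2k}^{-j})\in\Pi_{4k}.
\]
Then $\|h\|_\infty\le1$ and $h(\omega_{2k}^j)=t_j$. We require that $h=z^{k^2}p$ on
$\Omega$ for some $p\in\Pi_m$. These are $k$ homogeneous linear conditions on
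$(t_j)$, and we take an extreme point of the resulting compact convex set. At most
$k$ of its coordinates have modulus less than $1$, since otherwise a nonzero
solution of the conditions would be supported on these coordinates. Every residue
class modulo $2k$ contains at most two frequencies of $h$, so
$2\|h\|_2^2\ge\frac1{2k}\sum_j|t_j|^2\ge\frac12$. By \eqref{stab},
$\|p\|_2\le\kappa$. Thus
\[
F_1=h-z^{k^2}p,\qquad F_2=z^{m+k^2-1}\overline{F_1}
\]
are polynomials in $\Pi_{m+k^2}$ that vanish on $\Omega$ and have $L^2$ norm at most
$2\kappa$.

\emph{Choice of the scale.} There are at least $cS$ numbers
$d\in\{k^2,k^{12},k^{22},\dots\}$ with $dk^{10}\le\sqrt m$. The intervals
$[d,dk^{10})$ are disjoint. Hence we can fix $d$ such that the parts $B_1,B_2$ of
$F_1,F_2$ with frequencies in $[d,dk^{10})$ satisfy
\begin{equation}\label{quiet}
\|B_1\|_2+\|B_2\|_2\le C\kappa/\sqrt S .
\end{equation}
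Let $A_1,A_2$ be the parts with frequencies in $[0,d)$.

We claim that $|A_1|\ge\tau:=(2\kappa)^{-6}$ on a set of measure at least $c$. For
$\rho=\e^{-1/(4k)}$ we have $\|(A_1)_\rho\|_2\ge\|h_\rho\|_2\ge1/(2\e)$ and
$\|(A_1)_\rho\|_\infty\le1+\kappa\sqrt m\,\e^{-k/4}\le2$. Put
$\alpha=1/\log(2\kappa)\le1/2$. Subharmonicity and H\"older's inequality give
\[
\int_\T|A_1|^\alpha\ge\int_\T|(A_1)_\rho|^\alpha\ge\frac1{16\e^2},\qquad
\int_\T|A_1|^{2\alpha}\le(2\kappa)^{2\alpha}=\e^2 .
\]
As $\tau^\alpha=\e^{-6}<1/(32\e^2)$, the claim follows from the Cauchy--Schwarz
inequality.

Since $\|A_1'\|_1+\|A_2'\|_1\le4\kappa d$, the maximal function of $|A_1'|+|A_2'|$
is at most $C\kappa d$ on at least half of this set. On at least half of the
remainder, the same one of $|A_1|,|A_2|$ is the larger. The rest of the proof is
symmetric in $F_1$ and $F_2$. We may therefore assume that there is a set $\Sigma$
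with $|\Sigma|\ge c$ such that for $\zeta\in\Sigma$, $z\in\T$ and $i=1,2$,
\[
|A_1(\zeta)|\ge\max(\tau,|A_2(\zeta)|),\qquad
|A_i(z)-A_i(\zeta)|\le C\kappa d\,|z-\zeta| .
\]

\emph{Flattening.} Let $d'=dk^2$ and $\psi=\Fej_{d'}*(\mathbf 1_\Sigma/A_1)$, so that
$\|\psi\|_\infty\le1/\tau$. From $\int_\T|1-z|\,\Fej_{d'}(z)\le C\log m/d'$ we obtain
\[
\big\|\psi A_i-\Fej_{d'}*(\mathbf 1_\Sigma A_i/A_1)\big\|_\infty
\le\frac{C\kappa\log m}{\tau k^2}=o(1).
\]
Hence $\|\psi A_i\|_\infty\le2$ and $(\psi A_1)[0]=|\Sigma|+o(1)$. We set
\[
\ell=k^2+2d',\qquad D=dk^9,\qquad F=\tfrac12z^{d'}\psi F_1 .
\]
Then $\ell k^6\le D\le\sqrt m$. The polynomial $F$ has degree at most $n$ and
vanishes on $\Omega$. Moreover, $F^*=\frac12z^{d'}\overline\psi F_2$ and
$\|F\|_\infty\le\sqrt{n+1}\,\kappa/\tau\le n$.

The contributions of $A_1$ to $F_r$ and of $A_2$ to $(F^*)_r$ are bounded by $1$.
Let $b$ be the sum of the moduli of the two remainders. By \eqref{quiet}, $B_1$ and
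$B_2$ contribute at most $C\kappa/(\tau\sqrt S)$ to $\|b\|_2$. All other
contributions have frequencies at least $dk^{10}=kD$, and so they are damped by the
factor $\e^{-k}$. Thus $\|b\|_2\le C\kappa^7/\sqrt S\le S^{-1/3}$. Finally,
\[
2F[d']=(\psi A_1)[0]+(\psi B_1)[0]=|\Sigma|+o(1). \qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
Let $m$ be sufficiently large, $N\ge2m$ and $\log^2m\le k\le m$. Then
\[
\kappa_N(m,k)\ge c\log\Big(\frac{2\log m}{\log k}\Big).
\]
\end{theorem}

\begin{proof}
Consider an algorithm with amplification $\kappa$. We may assume that it always reads
exactly $m+k$ distinct nodes. Since $\kappa\ge1$, we may also assume that
$S=\log m/\log k$ is large and, after replacing $\kappa$ by $4\kappa$, that
$4\le\kappa\le\log S$.

Let $\Omega$ be the set read on the data $\widehat{\mathbf y}=\mathbf 0$. By Lemma
\ref{indist}, we can take $\ell$, $D$, $n$, $F$ and $b$ from Lemma \ref{scale}. Let
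$\Omega_1$ consist of the first $m-\ell$ nodes read, and let $\Omega_2$ consist of
the other $\ell+k$. For each of $\ell$ equal arcs $I$ put
\[
n_I=\#(\Omega_2\cap I)+k+2C\log^2m
\]
with the constant $C$ of Lemma \ref{count}. Then $\ell\le Q:=\sum_In_I\le C\ell k$.
We apply Lemma \ref{cutoff} with $K=S^{1/4}$. Here
$\epsilon\le S^{-1/12}+CS^{1/4}k^{-4}$ is small, so the resulting $f\in\Pi_\ell$
satisfies $\|f\|_2\ge c$.

By interpolation there is a $u\in z^\ell\Pi_{m-\ell}$ with $u=-f$ on $\Omega_1$. Put
\[
X=\lambda(f+u)\in\Pi_m,\qquad\lambda=c\log K,
\]
where $c$ is the reciprocal of the constant in the bound for $G$ in Lemma
\ref{cutoff}. We run the algorithm on the exact data of $X$. As $X$ vanishes on
$\Omega_1$, the algorithm first reads $\Omega_1$, and then some further set $Z$.
Lemmas \ref{indist} and \ref{count} apply to both $\Omega_1\cup Z$ and
$\Omega_1\cup\Omega_2$. Subtracting the two counts gives $\#(Z\cap I)\le n_I$.

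Let $G$ be the polynomial that Lemma \ref{cutoff} provides for this $Z$. Then
$\widetilde X=X-\lambda G$ lies in $z^\ell\Pi_m$, so it represents a vector of
support length at most $m$. Moreover, $|X-\widetilde X|\le1$ on $\Omega_1\cup Z$.
Since $m+\ell\le N$, Lemma \ref{indist} yields
\[
2\kappa\ge\lambda\|G\|_2\ge\lambda\|f\|_2\ge c\log S. \qedhere
\]
\end{proof}

For a divisor $n$ of $N$, the values $\widehat x_{jN/n}$, $0\le j<n$, form the Fourier
transform of the periodization of $\bx$ of length $n$. For algorithms that read these
values we can use $1-z^n$ itself, and the bound becomes much stronger.

\begin{theorem}\label{period}
Let $m$ be sufficiently large, $N\ge2m$ and $1\le k\le m$, and let $n\ge m$ be a
fixed divisor of $N$. If an algorithm reads at most $m+k$ entries, and these always
include $\widehat y_{jN/n}$ for $0\le j<n$, then its amplification satisfies
\[
\kappa\ge c\log\frac m{(n-m+1)\,k\log^3m}.
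\]
In particular, for fixed $\kappa$ we must have $k\ge m^{1/2-o(1)}$, and
$k\ge m^{1-o(1)}$ if $n=m$.
\end{theorem}

\begin{proof}
Put $\ell=n-m+1\le k+1$. Since $\kappa\ge1$, we may assume that the quotient in the
logarithm is large. Then $\ell\le m$. We apply Lemma \ref{cutoff} with
\[
F=\tfrac12(1-z^n),\quad b=0,\quad n_I=k,\quad Q=\ell k,\quad
D=\Big\lfloor\frac n{\log n}\Big\rfloor,\quad K=\frac{\epsilon D}{Q\log^2n},
\]
where the absolute constant $\epsilon$ is so small that $|f[0]|\ge1/4$. Let
$X=\lambda f$ with $\lambda=c\log K$ as before. On the exact data of $X$ the
algorithm reads the zeros of $F$ and a set $Z$ of at most $k$ other nodes. Comparing
$X$ with $X-\lambda G\in z^\ell\Pi_m$ gives $2\kappa\ge\lambda/4$.
\end{proof}

\section{Reconstruction of $\bx$ from $m+k$ noisy Fourier values}

We now show that every positive power of $m$ suffices.

\begin{theorem}\label{upper}
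Let $m$ be sufficiently large, $N\ge m^3$, $(\log N)^{100}\le k\le m$ and
$S=\log m/\log k$. Then $\kappa_N(m,k)\le CS\log(2S)$.
\end{theorem}

The proof occupies this section. We first read $m$ fixed nodes. They give one
candidate for each position, and the remaining samples serve to exclude wrong
candidates. With equispaced nodes, the noise in a predicted value can be amplified
by $\log m$. We therefore distort the grid near sparse sets of points at about $S$
scales. At these points, differences of suitably normalized predictions carry noise
of average size only $\log(2S)$.
\medskip

\noindent\textbf{(1) Choice of the first $m$ nodes.}

Let $C_1\ge1$ be the numerical constant from step (2) below. It does not depend on the
present construction. Let $R$ be the largest power of two not exceeding $k^{1/4}$,
so that $R\ge\log^{25}m$. We choose powers of two $1=d_0<d_1<\dots<d_s$ with
\[
100C_1m\le d_s<200C_1m,\qquad d_1\le R,\qquad d_{i+1}=Rd_i\quad(1\le i<s).
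\]
Then $s\le CS$ and $s\le\log m$. Put $L=\log(2s)$ and $B=\lceil(s\log m)^8\rceil$, and
define
\[
a=\Fej_B*(1-z)^{-1/8},\qquad A(z)=1+\frac1s\sum_{i=0}^{s-1}a(z^{d_i}),\qquad
w=|A|\ \text{ on }\T .
\]
The function $(1-z)^{-1/8}$ lies in $L^4$, and its argument has modulus at most
$\pi/16$. As $\Fej_B$ is a probability density concentrated at the scale $1/B$, we
have $|\arg a|\le\pi/16$, $\|a\|_4\le C$, $\|a\|_\infty\le CB^{1/8}$ and
$\re a(z)\ge c(|1-z|+1/B)^{-1/8}$. Consequently, for $0\le i<s$,
\begin{equation}\label{w}
1\le w\le C\log^2m,\qquad\|w\|_4\le C,\qquad
w(z)\ge\frac cs\Big(|1-z^{d_i}|+\frac1B\Big)^{-1/8}.
\end{equation}
Also $|\arg A|\le\pi/16$ and $\deg A\le Bd_{s-1}\le Cm/\log^9m$, so that
$\|A'\|_\infty=o(m)$.

The polynomial $A+z^m\overline A$ has degree $m$, and its modulus at
$z=\e^{\ii\theta}$ is $2w\,|\cos(m\theta/2-\arg A)|$. The phase in this formula has
derivative $(1+o(1))m/2$. So there are $m$ simple zeros on $\T$, with gaps
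$(1+o(1))2\pi/m$. We move each zero to a nearest node and keep the leading
coefficient. Call the new polynomial $P$ and its zero set $\Omega$. At any point of
$\T$, the product of all linear factors except the nearest one changes by a factor
$1+\mathcal O(m^2/N)$. Hence, up to absolute constants,
\begin{equation}\label{P}
|P(z)|\asymp m\,w(z)\dist(z,\Omega)\quad(z\in\T),\qquad
|P'(\xi)|\asymp m\,w(\xi)\quad(\xi\in\Omega).
\end{equation}

The $d_i$-th roots of unity divide $\T$ into the \emph{arcs of level $i$}. The
\emph{children} of such an arc are its subarcs of level $i+1$. In each arc $J$ of
level $s$ we mark a node $\zeta_J$ with $\dist(\zeta_J,\Omega)\ge c/m$. Then
$|P(\zeta_J)|\ge c$. An arc of lower level gets the marked node of its first child.
For numbers $v_{J'}$ attached to the children $J'$ of $J$, let $\|v_{J'}\|_J$ denote
the fourth root of the mean of $|v_{J'}|^4$ over these children.

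\begin{lemma}\label{noise}
Let $E\in\Pi_m$ satisfy $|E|\le1$ on $\Omega$, and let $U=E/P$. Then
\[
\|E\|_\infty\le\Lambda:=\log^4m,\qquad\|E\|_2\le C,\qquad|U(\zeta_\T)|\le CL,
\]
and $\|U(\zeta_{J'})-U(\zeta_J)\|_J\le CL$ for every arc $J$ of level less than $s$.
\end{lemma}

\begin{proof}
By \eqref{P}, $U(z)=\sum_{\xi\in\Omega}c_\xi/(z-\xi)$ with
$|c_\xi|\le C/(m\,w(\xi))\le C/m$. This gives $|E|\le Cw\log m\le\Lambda$ on $\T$.

Let $V$ be the partial sum over some $\Omega'\subset\Omega$, and let
$1/d_s\le t\le1/2$. Then $V((1-t)z)$ is the Riesz projection of the Poisson mean, at
radius $1-t$, of the measure with masses $-c_\xi\bar\xi$ at the points
$\xi\in\Omega'$. This Poisson mean is bounded by $C$ and has $L^1$ norm at most
$C\,\#\Omega'/m$. Therefore
\begin{equation}\label{riesz}
\int_\T|V((1-t)z)|^4\le C\,\#\Omega'/m .
\end{equation}
For $t=1/m$, a termwise comparison gives
$|U(z)-U((1-t)z)|\le C/(m\dist(z,\Omega))$. Thus
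$|E(z)|\le Cw(z)(1+|U((1-t)z)|)$, and $\|E\|_2\le C$ follows from \eqref{w},
\eqref{riesz} and H\"older's inequality.

Let $J$ have level $i$, and let $\Omega_J$ consist of the points of $\Omega$ within
distance $20/d_i$ of $\zeta_J$. We claim that
\begin{equation}\label{near}
\sum_{\xi\in\Omega_J}\frac{|c_\xi|}{|\zeta_J-\xi|}\le CL .
\end{equation}
For $i=s$ this is clear. For $i<s$ we have $|1-\zeta_J^{d_i}|\le2\pi/R\le1/B$, so
\eqref{w} gives
\[
\frac1{w(\xi)}\le C\min\big(1,s(d_i|\zeta_J-\xi|)^{1/8}\big)+\frac C{\log m}.
\]
The $j$-th nearest point of $\Omega$ has distance comparable to $j/m$ from
$\zeta_J$. Hence the sum in \eqref{near} is at most
$C\int_0^C\min(1,su^{1/8})\,du/u+C\le CL$. For $i=0$ we obtain
$|U(\zeta_\T)|\le CL$.

Now let $i<s$, and let $V$ be the partial sum over $\Omega_J$. Then
$|V(\zeta_J)|\le CL$. On $J$ we have $|(U-V)'|\le Cd_i$, so $U-V$ varies by at most
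$C$ there. Put $t=1/d_{i+1}$. For a child $J'$ and $z\in J'$,
\[
|V(\zeta_{J'})-V((1-t)z)|\le CL .
\]
Indeed, the terms with $\xi\in\Omega_{J'}$ contribute at most $CL$ to the first value,
by \eqref{near}, and at most $C$ to the second. Every other term changes by at most
$Ct/(m|\zeta_{J'}-\xi|^2)$, and these changes add up to at most $C$. We average over
$z\in J$ and use \eqref{riesz} with $\#\Omega_J\le Cm/d_i$. This gives
$\|V(\zeta_{J'})\|_J\le CL$, and the last assertion follows.
\end{proof}

We write $y(\zeta)$ for the noisy value at the node $\zeta$, and we begin by reading
all of $\Omega$. At any later time, a position $\mu$ is called \emph{feasible} if some
$z^\mu p$ with $p\in\Pi_m$ is within $1$ of $y$ at all nodes read so far. A true
position is always feasible, and further samples can only remove feasible positions.
\medskip

\noindent\textbf{(2) Coarse determination of the support interval.}

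Let $z_0\in\Omega$ maximize $|y|$, and put $Y=|y(z_0)|$. If $Y\le100$, then
$\|\bx\|_2\le C$ by Lemma \ref{noise}, and we return $\mathbf 0$.

Otherwise we read a net of nodes of angular mesh at most $1/(m\Lambda)$ on the arc of
angular radius $\Lambda/m$ around $z_0$. If some value has modulus greater than
$2Y$, we take its node as the new $z_0$, update $Y$, and repeat. By Lemma
\ref{noise}, this stops after $\mathcal O(\log\Lambda)$ rounds of
$\mathcal O(\Lambda^2)$ samples.

Let now $z^\mu p$ be within $1$ of all values read. Then $\|p\|_\infty\le2\Lambda Y$,
and Bernstein's inequality gives $|p|\le5Y$ on the last arc. Since
$zp'=p*(mz^m\Fej_m)$, we have for $z$ within angle $1/m$ of $z_0$
\[
|p'(z)|\le m\,(\Fej_m*|p|)(z)\le m\Big(5Y+2\Lambda Y\cdot\frac C\Lambda\Big)\le C_0mY,
\]
where $C_0\ge1$ depends only on the decay of the Fej\'er kernel.

We next determine the phase at doubling distances, in the manner of \cite{CLW,PW}.
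We read the nodes $z_0\tau_j$, where $\tau_j=\omega_N^{2^j}$, for all $j\ge0$ with
$2\pi2^j/N\le1/(10C_0m)$. Every position $\mu$ that is still feasible satisfies
\[
|y(z_0\tau_j)-\tau_j^\mu y(z_0)|\le2+Y/10\le Y/4 .
\]
For two feasible positions $\mu,\nu$ we get $|\tau_j^{\mu-\nu}-1|\le1/2$, so
$2^j(\mu-\nu)/N$ is within $1/8$ of an integer. By induction on $j$, the number
$(\mu-\nu)/N$ is within $2^{-j}/8$ of an integer. Taking the largest $j$, we see that
all feasible positions have representatives modulo $N$ in one integer interval
$\mathcal I$ of length at most $C_1m$, where $C_1=32C_0$. From now on we use these
representatives.
\medskip

\noindent\textbf{(3) Exclusion of large differences.}

For $\mu\in\mathcal I$ let $X_\mu\in z^\mu\Pi_m$ interpolate $y$ on $\Omega$. The
difference $X_\mu-X_{\mu+1}\in z^\mu\Pi_{m+1}$ vanishes on $\Omega$, and so it equals
$\gamma_\mu z^\mu P$ with a known number $\gamma_\mu$. For $\mu\le\nu$ we thus have
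\[
X_\mu-X_\nu=P\,\Gamma_{\mu\nu},\qquad
\Gamma_{\mu\nu}(z)=\sum_{\mu\le j<\nu}\gamma_jz^j .
\]
If $z^\mu p$ shows that $\mu$ is feasible, then $X_\mu-z^\mu p=z^\mu E_\mu$ with
$E_\mu$ as in Lemma \ref{noise}. For two feasible positions it follows that
\begin{equation}\label{pair}
|P\,\Gamma_{\mu\nu}-z^\mu E_\mu+z^\nu E_\nu|\le2\qquad\text{at all nodes read.}
\end{equation}
We say that a node \emph{separates} $\mu$ and $\nu$ if
$|P\,\Gamma_{\mu\nu}|>2\Lambda+2$ there. Once such a node has been read, $\mu$ and
$\nu$ are not both feasible. Put
\[
M(\mu,\nu)=\max_{\mu\le u\le v\le\nu}\|\Gamma_{uv}\|_\infty .
\]
The next lemma uses importance sampling, as is done for a different purpose in
\cite{CKSZ}. Its second case is needed because the $\gamma_j$ may be arbitrarily
large.

\begin{lemma}\label{sep}
For every $t\in\mathcal I$ there is a set of $\mathcal O(\log^4m)$ nodes that contains
a separating node for each pair $\mu\le t\le\nu$ in $\mathcal I$ with
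$M(\mu,\nu)\ge\log^9m$.
\end{lemma}

\begin{proof}
We construct $\mathcal O(\log^2m)$ probability distributions on the nodes such that,
for each pair in question, one of them yields a separating node with probability at
least $c/\log m$. As there are $\mathcal O(m^2)$ pairs, $C\log^2m$ independent draws
from each distribution then succeed with positive probability. Fix a pair, and write
$M=M(\mu,\nu)$ and $\Gamma=\Gamma_{\mu\nu}$.

\emph{First case: $M\le m^{20}$.} Let $2^q\le M<2^{q+1}$. One of $M(\mu,t)$ and
$M(t,\nu)$ is at least $2^{q-1}$, say the second. Take the least $\nu_0\ge t$ with
$M(t,\nu_0)\ge2^{q-1}$, and choose $t\le u<v\le\nu_0$ and $z_*\in\T$ with
$|\Gamma_{uv}(z_*)|\ge2^{q-1}$. These choices depend only on $q$ and on the side of
$t$, so there are $\mathcal O(\log m)$ of them. We have
\[
\Gamma_{uv}(z_*)=\int_\T\Gamma(z)\sum_{u\le j<v}(z_*/z)^j ,
\]
and the kernel has $L^1$ norm at most $C\log m$. Draw $z$ with density proportional
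to the modulus of the kernel. The mean of $|\Gamma(z)|$ is at least $cM/\log m$,
while $|\Gamma|\le M$. Thus $|\Gamma(z)|\ge cM/\log m$ with probability at least
$c/\log m$.

By a fixed rule we move $z$ by at most $1/(m\log^3m)$ to a node whose distance from
$\Omega$ is at least $c/(m\log^3m)$. By Bernstein's inequality, $|\Gamma|$ changes by
at most $CM/\log^3m$. By \eqref{P}, we then have
$|P\,\Gamma|\ge cM/\log^4m>2\Lambda+2$ at this node.

\emph{Second case: $M>m^{20}$.} Now $\max_{\mu\le j<\nu}|\gamma_j|\ge m^{18}$. Choose
$T=18(5/4)^q\log m$ with an integer $q\ge0$ such that this maximum lies in
$[\e^T,\e^{5T/4})$. Among the indices with $|\gamma_j|\ge\e^T$, either the first one
that is at least $t$ or the last one below $t$ lies in $[\mu,\nu)$. Call it $j$. Let
$\sigma$ be the power of two with
\[
\sigma\le\min(j-\mu+1,\nu-j)<2\sigma .
\]
We assume that the minimum is $j-\mu+1$. The other orientation is treated by
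reversing the indices and replacing $z$ by $1/z$. Put $r=\e^{-T/(4\sigma)}$ and
\[
G(z)=z^{-j}\Gamma(z),\qquad
G_0(z)=\sum_{|l|<\sigma}\e^{-Tl^2/\sigma^2}\gamma_{j+l}\,z^l .
\]
As $G_0$ has the constant coefficient $\gamma_j$, there is a $\theta_0$ with
$|G_0(r\e^{\ii\theta_0})|\ge\e^T$. It depends only on $j$, $T$ and $\sigma$.

All exponents $l$ in $G$ exceed $-2\sigma$. Hence $r^l\le\e^{T/2}$, and the terms of
$G$ have total modulus at most $Cm\e^{7T/4}$ on the circle of radius $r$. Let
$\theta$ be normally distributed with mean $\theta_0$ and variance $2T/\sigma^2$.
Taking the expectation multiplies the $l$-th term by $\e^{-Tl^2/\sigma^2}$, so the
expectation of $G(r\e^{\ii\theta})$ differs from $G_0(r\e^{\ii\theta_0})$ by at most
$Cm\e^{3T/4}$. The event $|\theta-\theta_0|>2T/\sigma$ has probability at most
$2\e^{-T}$, and it contributes at most $Cm\e^{3T/4}$ as well. Since
$\e^{T/4}\ge m^{9/2}$, there is a $\theta$ with $|\theta-\theta_0|\le2T/\sigma$ and
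$|G(r\e^{\ii\theta})|\ge\e^T/2$.

The polynomial $z^{-\mu}\Gamma=z^{j-\mu}G$ thus has modulus at least $\e^{T/2}/2$ at
$r\e^{\ii\theta}$, and at most $\e^{2T}$ on $\T$. The logarithm of its modulus is
subharmonic. Hence
\[
\mathcal W=\{z\in\T:|\Gamma(z)|>\e^{T/4}\}
\]
has harmonic measure at least $1/10$ as seen from $r\e^{\ii\theta}$. Because
$|\theta-\theta_0|\le8\log(1/r)$, we have $r|\theta-\theta_0|/(1-r^2)\le4$. So
$r\e^{\ii\theta}$ and $r\e^{\ii\theta_0}$ have bounded hyperbolic distance, and by
Harnack's inequality $\mathcal W$ has harmonic measure at least $c$ as seen from
$r\e^{\ii\theta_0}$.

If $T\le C_1m$, we draw $z$ from this harmonic measure. It is determined by $q$,
$\sigma$, the side of $t$ and the orientation, which leaves $\mathcal O(\log^2m)$
possibilities. If $T>C_1m$, then $r\le\e^{-1/4}$ and hence $|\mathcal W|\ge c$. For all
these $T$ we draw $z$ uniformly. In both situations the density is at most $Cm$.

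By a fixed rule we move $z$ by at most $Cm^{-3}$ to a node whose distance from
$\Omega$ is at least $m^{-3}$. The set $\mathcal W$ has $\mathcal O(m)$ boundary points,
so the probability of lying in $\mathcal W$ changes by $\mathcal O(1/m)$. If the node
lies in $\mathcal W$, then \eqref{P} gives
$|P\,\Gamma|\ge cm^{-2}\e^{T/4}>2\Lambda+2$.
\end{proof}

Such a set can be found by a finite search from the known $\gamma_j$. We take an
integer midpoint $t$ of the interval spanned by the feasible positions and read the
corresponding set. If the least and the greatest feasible position afterwards satisfy
$\mu\le t\le\nu$, then $M(\mu,\nu)<\log^9m$, and we stop. Otherwise the interval has
been halved, and we repeat. After $\mathcal O(\log^5m)$ samples we have
\begin{equation}\label{sup}
\|\Gamma_{\mu\nu}\|_\infty\le\log^9m\qquad\text{for all feasible }\mu<\nu .
\end{equation}

\noindent\textbf{(4) Exclusion of the remaining differences.}

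Consider a pair $\mu<\nu$ that is feasible after step (3). Put $\Delta=\nu-\mu$ and
$g=z^{-\mu}\Gamma_{\mu\nu}\in\Pi_\Delta$. Let $\iota\in\{1,\dots,s\}$ be the least level
with $d_\iota\ge100\Delta$. On each arc $J$ of level $\iota-1$ we fit a function
$a_J+b_Jz^\Delta$ to $g$, as follows.

The arc $J$ has $R'\ge100$ children. The arguments of the numbers
$\chi_{J'}=\zeta_{J'}^\Delta$ lie one each in $R'$ consecutive intervals of length
$\beta=2\pi\Delta/d_\iota$, where $\beta\le2\pi/100<R'\beta$. An arc of angle $10^{-3}$
therefore contains at most $(R'\beta/(2\pi)+2)(10^{-3}/\beta+2)<R'/2$ of the
$\chi_{J'}$. If $\chi$ denotes their mean, it follows that
$\sum_{J'}|\chi_{J'}-\chi|^2\ge cR'$. The weights
$\lambda_{J'}=\overline{\chi_{J'}-\chi}\big/\sum_{J''}|\chi_{J''}-\chi|^2$ thus satisfy
\begin{equation}\label{weights}
\sum_{J'}\lambda_{J'}=0,\qquad\sum_{J'}\lambda_{J'}\zeta_{J'}^\Delta=1,\qquad
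|\lambda_{J'}|\le C/R' .
\end{equation}
We set
\[
b_J=\sum_{J'}\lambda_{J'}g(\zeta_{J'}),\qquad a_J=g(\zeta_J)-b_J\zeta_J^\Delta .
\]
An arc of lower level gets the coefficients $a_J,b_J$ of its first child. The
\emph{defect} of an arc $J$ is
\[
e_J=\begin{cases}
\big\|g(\zeta_{J'})-a_J-b_J\zeta_{J'}^\Delta\big\|_J&\text{if $J$ has level }\iota-1,\\[1mm]
\big\||a_{J'}-a_J|+|b_{J'}-b_J|\big\|_J&\text{if $J$ has a lower level.}
\end{cases}
\]
All defects are known without further samples, and \eqref{sup} gives
$e_J\le C\log^9m$.

To define the \emph{cluster} of $J$, take all arcs that share their marked node with a
child of $J$, and collect the marked nodes of their children. A cluster has at most
$sR^2$ nodes and does not depend on the pair.

\begin{lemma}\label{defect}
There is an absolute constant $C_2$ with the following property. If $J$ has level
less than $\iota$, the cluster of $J$ has been read, and $\mu,\nu$ are both still
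feasible, then $e_J\le C_2L$. If $J=\T$, then also $|a_\T|+|b_\T|\le C_2L$.
\end{lemma}

\begin{proof}
Put $U=E_\mu/P$ and $V=E_\nu/P$. By \eqref{pair}, we have
$g=U-z^\Delta V+\mathcal O(1)$ at all marked nodes that have been read. Let $J_0$ be an
arc of level $\iota-1$ such that the marked nodes of its children have been read.
Lemma \ref{noise} gives
\[
\big\|g(\zeta_{J'})-U(\zeta_{J_0})+\zeta_{J'}^\Delta V(\zeta_{J_0})\big\|_{J_0}\le CL .
\]
With \eqref{weights} we conclude that
\begin{equation}\label{ab}
b_{J_0}=-V(\zeta_{J_0})+\mathcal O(L),\qquad a_{J_0}=U(\zeta_{J_0})+\mathcal O(L),
\end{equation}
and hence $e_{J_0}\le CL$. This bounds $e_J$ if $J$ has level $\iota-1$.

If $J$ has a lower level, then $J$ and each of its children inherit their marked node
and their coefficients from such an arc $J_0$. So \eqref{ab} holds for all of them,
and Lemma \ref{noise} applied to $J$ gives $e_J\le CL$. The assertion for $J=\T$
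follows from \eqref{ab} and $|U(\zeta_\T)|+|V(\zeta_\T)|\le CL$.
\end{proof}

At each level $i<s$ we select $\mathcal O(\log^{37}m)$ arcs with the following property.
Whenever, for one of the $\mathcal O(m^2)$ pairs with $\iota>i$, more than the fraction
$\log^{-36}m$ of the arcs of level $i$ have $e_J>C_2L$, one such arc is selected. A
random selection has this property with positive probability, so a finite search
finds one. We read the clusters of the selected arcs and of $\T$.

Let $\mu<\nu$ still be feasible. By Lemma \ref{defect}, at each level below $\iota$ the
mean of $e_J^4$ is at most
\[
(C_2L)^4+(C\log^9m)^4\log^{-36}m\le CL^4 .
\]
Let $\widetilde g$ be the step function that equals $g(\zeta_J)$ on each arc $J$ of level
$\iota$. We write the coefficients $a_J,b_J$ at level $\iota-1$ as telescoping sums
over the ancestors of $J$. Minkowski's inequality then gives
\[
\|\widetilde g\|_4\le|a_\T|+|b_\T|+\sum_{i=0}^{\iota-1}
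\Big(\frac1{d_i}\sum_{J\text{ of level }i}e_J^4\Big)^{1/4}\le CsL .
\]
Moreover, $\|g-\widetilde g\|_4\le(2\pi/d_\iota)\|g'\|_4\le\frac12\|g\|_4$ by
Bernstein's inequality. Together with \eqref{w} and \eqref{P}, this yields
\begin{equation}\label{final}
\|X_\mu-X_\nu\|_2\le\|P\|_4\,\|g\|_4\le CsL .
\end{equation}

The four steps combine to the following procedure.

\begin{algorithm}\label{alg}
(Reconstruction from $m+k$ noisy Fourier values)\\
\textbf{Input:} $N,m,k$ as in Theorem \ref{upper}, and access to
$\widehat{\mathbf y}$, scaled such that $\delta=1$.
\begin{enumerate}
\item Read the $m$ nodes of $\Omega$. If all values have modulus at most $100$, return
$\mathbf 0$.
\item Confine the feasible positions to an interval of length at most $C_1m$.
\item Bisect this interval with the sets of Lemma \ref{sep} until \eqref{sup} holds.
\item Read the clusters of $\T$ and of the selected arcs.
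\end{enumerate}
\textbf{Output:} the vector $\bx'$ given by $X_\mu$ for the least feasible position
$\mu$.
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{upper}]
Apart from $\Omega$, Algorithm \ref{alg} reads at most
\[
C\big(\Lambda^2\log\Lambda+\log N+\log^5m+s^2R^2\log^{37}m\big)
\le C\sqrt k\,(\log N)^{39}\le k
\]
nodes. If it stops in its first step, the error is at most $C$. Otherwise let
$\mu_*\in\mathcal I$ be a true position, and take $X\in z^{\mu_*}\Pi_m$. Then
$\|X_{\mu_*}-X\|_2\le C$ by Lemma \ref{noise}, and $\|X_\mu-X_{\mu_*}\|_2\le CsL$ by
\eqref{final}. All exponents involved lie in an interval of length at most
$(C_1+1)m<N$. Therefore
\[
\|\bx'-\bx\|_2=\|X_\mu-X\|_2\le CsL\le CS\log(2S). \qedhere
\]
\end{proof}

\begin{remark}
Fix a sufficiently large $\kappa$, and let $m\to\infty$ with $N\ge m^3$ and
$\log N=m^{o(1)}$. By Theorems \ref{lower} and \ref{upper}, the least number of samples
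that allows amplification $\kappa$ eventually lies between
\[
m+m^{\exp(-C\kappa)}\qquad\text{and}\qquad m+m^{C\log\kappa/\kappa}.
\]
The exact exponent remains open. The proof of Theorem \ref{lower} uses that the
algorithm is deterministic and has to work for arbitrarily large
$\|\bx\|_2/\delta$. It does not cover randomized algorithms, random noise, or a bounded
signal-to-noise ratio.
\end{remark}

\begin{thebibliography}{99}

\bibitem{B}
S. Bittens, Sparse FFT for functions with short frequency support,
Dolomites Res. Notes Approx. \textbf{10} (2017), 43--55.

\bibitem{BZI}
S. Bittens, R. Zhang, and M.A. Iwen, A deterministic sparse FFT for functions with
structured Fourier sparsity, Adv. Comput. Math. \textbf{45} (2019), arXiv:1705.05256.

\bibitem{Bo}
J. Bourgain, New Banach space properties of the disc algebra and $H^\infty$,
Acta Math. \textbf{152} (1984), 1--48.

\bibitem{CKSZ}
V. Cevher, M. Kapralov, J. Scarlett, and A. Zandieh, An adaptive sublinear-time block
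sparse Fourier transform, Proc. 49th ACM Symposium on Theory of Computing, 2017,
arXiv:1702.01286.

\bibitem{CLW}
A. Christlieb, D. Lawlor, and Y. Wang, A multiscale sub-linear time Fourier algorithm
for noisy data, Appl. Comput. Harmon. Anal. \textbf{40} (2016), arXiv:1304.4517.

\bibitem{KRD}
S. Karnik, J. Romberg, and M.A. Davenport, Improved bounds for the eigenvalues of
prolate spheroidal wave functions and discrete prolate spheroidal sequences,
Appl. Comput. Harmon. Anal. \textbf{55} (2021), arXiv:2006.00427.

\bibitem{L}
H.J. Landau, Necessary density conditions for sampling and interpolation of certain
entire functions, Acta Math. \textbf{117} (1967), 37--52.

\bibitem{ME}
M. Mishali and Y.C. Eldar, Blind multi-band signal reconstruction: compressed sensing
for analog signals, IEEE Trans. Signal Process. \textbf{57} (2009), arXiv:0709.1563.

\bibitem{OU}
A. Olevskii and A. Ulanovskii, On irregular sampling and interpolation in Bernstein
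spaces, Proc. Steklov Inst. Math. \textbf{303} (2018), 178--192.

\bibitem{PW}
G. Plonka and K. Wannenwetsch, A deterministic sparse FFT algorithm for vectors with
small support, Numer. Algorithms \textbf{71} (2016), arXiv:1504.02214.

\bibitem{Z}
A. Zygmund, Trigonometric Series, Vols. I and II, 3rd ed., Cambridge University Press,
2002.

\end{thebibliography}
\end{document}
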